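\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}

\title{Chaining Functionals as Expected Suprema in Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when Talagrand's functional $\gamma_\alpha$ on a Banach space is, up to
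constants, the expected supremum of a single stochastic process. For the
symmetric subsets of $L_p$, such a process exists exactly when $\alpha<p\le2$ or
$\alpha=p=2$. For arbitrary subsets of an infinite-dimensional space, it exists
exactly when $\alpha=2$ and the space is isomorphic to a Hilbert space. The new
processes are sums of thresholded Gaussian fields, and the obstructions come from
hitting probabilities and a strong form of subadditivity. We apply the result to
the complexity parameter in Vu and Lei's bound for the squared-norm empirical
process.
\end{abstract}

\section{Introduction}

Let $(B,\norm{\cdot})$ be a real Banach space and $1\le\alpha<\infty$. For a
finite set $S\subset B$, let $\Delta(S)$ be its diameter and $\gamma_\alpha(S)$
its generic chaining functional. \citet{VL} bounded the squared-norm empirical
process of a symmetric class of $B$-valued functions by the $\gamma_2$ functional
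of the class. Two properties of the functional enter their work. One is their
subadditivity lemma, valid for every metric and every $\alpha$:
\begin{equation}\label{eq:sub}
  \gamma_\alpha(S\cup S')\le
  C\big[\Delta(S\cup S')+\gamma_\alpha(S)+\gamma_\alpha(S')\big]\,,
\end{equation}
where the diameter can be dropped if the sets meet. Thus $\gamma_\alpha$ behaves
under unions like an expected supremum. The other, which they use when $B$ is
Euclidean, is that $\gamma_2$ then really is an expected supremum.

\begin{theorem}[\citealp{Fernique,T87}]\label{thm:mm}
If $(Z_t)$ is the isonormal Gaussian process on a Hilbert space, then
$c\,\gamma_2(S)\le\E\max_{t\in S}Z_t\le C\gamma_2(S)$ for every finite set $S$.
\end{theorem}

Our question is how far the second property accompanies the first. Given $B$ and
$\alpha$, is there a real process $(Z_t)_{t\in B}$ and a constant $K$ such that
\begin{equation}\label{eq:sym}
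  \gamma_\alpha(S)\le\E\max_{t\in S}|Z_t|\le K\gamma_\alpha(S)
  \quad\text{for all finite symmetric }S\subset B\,?
\end{equation}
The process need not be Gaussian, linear or continuous in $t$. Symmetric sets are
the ones that occur in the theorem of Vu and Lei. One can also ask for
\begin{equation}\label{eq:all}
  \gamma_\alpha(S)\le\E\max_{s,t\in S}(Z_s-Z_t)\le K\gamma_\alpha(S)
  \quad\text{for all finite }S\subset B\,.
\end{equation}
By \eqref{eq:sub}, this implies \eqref{eq:sym} for a multiple of $Z_t-Z_0$, with
a larger $K$.

The two questions have different answers. In $L_p$, property \eqref{eq:sym} can
be achieved if and only if $\alpha<p\le2$ or $\alpha=p=2$
(Theorem~\ref{thm:main}). For example, there is a majorizing measure theorem for
$\gamma_1$ in Hilbert space, but none for $\gamma_1$ in $L_1$, and none for any
$\gamma_\alpha$ in $L_p$ when $p>2$. In infinite dimensions, \eqref{eq:all} can
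be achieved only if $\alpha=2$ and $B$ is isomorphic to a Hilbert space, and the
best $K$ is then of the order of the Banach--Mazur distance
(Theorem~\ref{thm:rigid}).

Earlier extensions of Theorem~\ref{thm:mm} begin with a linear process and look
for its functional. For independent coordinates with density proportional to
$e^{-|x|^\alpha}$, $1\le\alpha\le2$, \citet{T94} obtained the sum of $\gamma_2$
in the $\ell_2$ metric and $\gamma_\alpha$ in the $\ell_{\alpha/(\alpha-1)}$
metric. See \citet{BL} for random signs, \citet{HWW} for log-concave tails, and
\citet{PZ} for lower bounds without independence. In the other direction, for a
fixed $S$ there is a process with $\psi_\alpha$ increments whose supremum has
order $\gamma_\alpha(S)$ \citep{T90}, but that process depends on $S$. In
\eqref{eq:sym} one process has to serve for all sets, and for $\alpha<2$ it
cannot be linear even in Hilbert space. Indeed, the set
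$\{\pm e_1,\dots,\pm e_N\}$ has $\gamma_\alpha$ of order $(\log N)^{1/\alpha}$,
while its convex hull contains $\{\pm1/N\}^N$, for which the order is
$N^{1/\alpha-1/2}$.

Throughout, index sets are nonempty, and $c,C$ denote positive constants that
depend at most on $\alpha$ and $p$. The next section collects the facts about
$\gamma_\alpha$ that we use.

\section{Chaining Estimates}

\begin{definition}[\citealp{T05}]
An increasing sequence $(\mathcal A_n)_{n\ge0}$ of partitions of a finite metric
space $S$ is \emph{admissible} if $|\mathcal A_0|=1$ and
$|\mathcal A_n|\le2^{2^n}$. With $A_n(t)$ the cell of $\mathcal A_n$ containing
$t$,
\[
  \gamma_\alpha(S)=\inf_{(\mathcal A_n)}\max_{t\in S}
  \sum_{n\ge0}2^{n/\alpha}\Delta(A_n(t))\,.
\]
\end{definition}

The functional increases with $S$ and is at least $\Delta(S)$. Let
$\mathcal N(S,\epsilon)$ be the number of balls of radius $\epsilon$ needed to
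cover $S$. If $S$ contains $k$ points at mutual distances at least $a$, then the
standard entropy bounds read
\begin{equation}\label{eq:entropy}
  c\,a(\log k)^{1/\alpha}\le\gamma_\alpha(S)
  \le C\int_0^\infty\big(\log\mathcal N(S,\epsilon)\big)^{1/\alpha}d\epsilon
  \le C\Delta(S)(\log|S|)^{1/\alpha}\,.
\end{equation}
We also need the following case of Talagrand's partitioning theorem.

\begin{theorem}[{\citealp[Theorem 1.3.1]{T05}}]\label{thm:growth}
Let $\rho\ge4$ and $c_0>0$. Let $F_0\ge F_1\ge\dots\ge0$ be increasing set
functions on a finite metric space $S$. Suppose that
\[
  F_n\Big(\bigcup_{l\le m}H_l\Big)\ge
  c_0\,a\,2^{n/\alpha}+\min_{l\le m}F_{n+1}(H_l)
\]
whenever $n\ge0$, $a>0$, $m=2^{2^{n+1}}$, the points $t_1,\dots,t_m\in S$ are at
mutual distances at least $a$, and each $H_l$ is a nonempty subset of the ball of
radius $a/\rho$ about $t_l$. Then
$\gamma_\alpha(S)\le C(\alpha,\rho,c_0)\,[F_0(S)+\Delta(S)]$.
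\end{theorem}

\section{Thresholding}

A metric space $(T,d)$ has \emph{$p$-negative type} if $(T,d^{p/2})$ embeds
isometrically in a Hilbert space. The kernel $\exp(-d^p/r^p)$ is then positive
definite for every $r>0$, and $L_p$ has $p$-negative type for $1\le p\le2$
\citep{Schoenberg}. Our process rewards a point each time that a Gaussian field
with this covariance is unusually large there. At a single scale, level sets of
this kind are the locality-sensitive filters of nearest neighbor search
\citep[see][]{Christiani}.

\begin{theorem}\label{thm:construct}
Let $(T,d)$ have $p$-negative type, let $o\in T$, and let $1\le\alpha<p$. There
is a nonnegative process $(Z_t)_{t\in T}$ such that, for every finite
$S\subset T$,
\[
  c\,\gamma_\alpha(S\cup\{o\})\le\E\max_{t\in S}Z_t
  \le C\gamma_\alpha(S\cup\{o\})\,.
\]
\end{theorem}

\begin{proof}
Fix an absolute constant $b>0$ such that, for every $n\ge0$, the maximum of
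$2^{2^n}$ independent standard Gaussians exceeds $3b2^{n/2}$ with probability at
least $1/2$. Let $r$ range over the integer powers of $2$, and let $W_{n,r}$ be
independent centered Gaussian processes on $T$ with covariance
$\exp(-d(s,t)^p/r^p)$. Then
\begin{equation}\label{eq:incr}
  \E\big(W_{n,r}(s)-W_{n,r}(t)\big)^2\le2\big(d(s,t)/r\big)^p\,.
\end{equation}
Define
\[
  Y_n(t)=2^{n/\alpha}\sum_{r\le d(t,o)}r\,\one\{W_{n,r}(t)>b2^{n/2}\}\,,
  \qquad Z_t=\sum_{n\ge0}Y_n(t)\,.
\]
Since $Z_o=0$, we may assume that $o\in S$.

\emph{Upper bound.} Take an admissible sequence for which the numbers
$a_m(t)=2^{m/\alpha}\Delta(A_m(t))$ satisfy $\sum_m a_m(t)\le2\gamma_\alpha(S)$.
Choose a point in each cell, and let $\pi_m(t)$ be the one in $A_m(t)$, so that
$\pi_m(t)=t$ for large $m$. Fix a positive integer $n_0$ with
$2^{-n_0}\le b^2/16$. For $n\ge n_0$, let $\Omega_{n,r}$ be the event that, for
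all $t\in S$ and $m\ge n-n_0$,
\begin{gather*}
  W_{n,r}(\pi_{n-n_0}(t))\le\tfrac b2\,2^{n/2}\,,\\
  |W_{n,r}(\pi_{m+1}(t))-W_{n,r}(\pi_m(t))|
  \le4\cdot2^{m/2}\big(\Delta(A_m(t))/r\big)^{p/2}\,.
\end{gather*}
By \eqref{eq:incr} and the union bound,
\[
  \prob(\Omega_{n,r}^c)\le2^{2^{n-n_0}}e^{-b^22^n/8}
  +\sum_{m\ge n-n_0}2\cdot2^{2^{m+1}}e^{-4\cdot2^m}\le Ce^{-c2^n}\,.
\]
The last bound remains true for $n<n_0$ if we put $\Omega_{n,r}=\emptyset$.

Suppose that $\Omega_{n,r}$ occurs and $W_{n,r}(t)>b2^{n/2}$. Summing along the
chain and writing $2\eta=1/\alpha-1/p>0$, we get
\[
  (2^{n/\alpha}r)^{p/2}\le\frac8b\sum_{m\ge n-n_0}
  \big(2^{-2\eta(m-n)}a_m(t)\big)^{p/2}\le C\,a_n^*(t)^{p/2}\,,
\]
where $a_n^*(t)=\sum_{m\ge n-n_0}2^{-\eta(m-n)}a_m(t)$. As the $r$ are powers of
$2$, all such scales together contribute at most $Ca_n^*(t)$ to $Y_n(t)$.
Moreover, $\sum_{n\ge n_0}a_n^*(t)\le C\gamma_\alpha(S)$. Hence
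\[
  \E\max_{t\in S}Z_t\le C\gamma_\alpha(S)
  +\sum_{n\ge0}\sum_{r\le\Delta(S)}2^{n/\alpha}r\,\prob(\Omega_{n,r}^c)
  \le C\gamma_\alpha(S)\,.
\]

\emph{Lower bound.} We apply Theorem~\ref{thm:growth} to
$F_n(H)=\E\max_{t\in H}\sum_{j\ge n}Y_j(t)$. Let $n,a,t_l,H_l$ be as in that
theorem. At most one $t_l$ has $d(t_l,o)<a/2$. Discard it, which leaves at least
$2^{2^n}$ indices. Take the scale $r\in(a/8,a/4]$ and write $W=W_{n,r}$. Let $L$
be the index maximizing $W(t_l)$, and let $u_l$ maximize $\sum_{j>n}Y_j$ over
$H_l$. Since $W$ is independent of $(Y_j)_{j>n}$,
\begin{equation}\label{eq:future}
  \E\sum_{j>n}Y_j(u_L)=\sum_l\prob(L=l)F_{n+1}(H_l)\ge\min_lF_{n+1}(H_l)\,.
\end{equation}
The variables $W(t_l)$ have correlations below $1/2$. Slepian's lemma compares
them with $(g_0+g_l)/\sqrt2$, for independent standard Gaussians $g_l$, and gives
$\prob(W(t_L)>2b2^{n/2})\ge1/4$. Conditioning on the $u_l$ and using
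\eqref{eq:incr},
\[
  \E\max_l|W(u_l)-W(t_l)|\le C2^{n/2}(8/\rho)^{p/2}\le\tfrac b8\,2^{n/2}
\]
if $\rho$ is a large enough constant. So $W(u_L)>b2^{n/2}$ with probability at
least $1/8$. Also $d(u_L,o)\ge a/4\ge r$, and therefore
$\E Y_n(u_L)\ge2^{n/\alpha}a/64$. With \eqref{eq:future}, this is the hypothesis
of Theorem~\ref{thm:growth}. Finally, $\Delta(S)\le CF_0(S)$ because
$\E Y_0(t)\ge c\,d(t,o)$.
\end{proof}

\section{Hitting Probabilities}

To rule out every process, we construct two random sets. The second has much
smaller $\gamma_\alpha$ than the first, yet up to a constant it is at least as
likely to meet any given set. We work in $V=\Int_m^N$, with uniform measure $\mu$
and coordinate vectors $e_i$.

\begin{definition}
Let $R,R'$ be nonempty random subsets of $V$ with translation invariant laws. We
say that $R'$ \emph{dominates} $R$ if there is a $k$ such that $|R|\le k$ and
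\[
  \prob(R\cap A\ne\emptyset)\le6\,\prob(R'\cap A\ne\emptyset)+1/k
  \quad\text{for all }A\subset V\,.
\]
\end{definition}

\begin{lemma}\label{lem:dom}
If $R'$ dominates $R$, then $\E\max_R\phi\le16\,\E\max_{R'}\phi$ for every
$\phi:V\to[0,\infty)$.
\end{lemma}

\begin{proof}
Let $A\ne\emptyset$, and let $\sigma,\sigma'$ be the probabilities that $R,R'$
meet $A$. By invariance, $\sigma=\E\mu(R-A)$ and $\sigma'\ge\mu(A)$. If
$\mu(A)\ge1/k$, then $\sigma\le7\sigma'$. Otherwise, apply the definition to the
union of $J=\lfloor1/(k\mu(A))\rfloor$ independent uniform translates of $A$.
Given $R$, each translate meets $R$ with probability $\mu(R-A)\le1/J$, so their
union does with probability at least $J\mu(R-A)/2$. Thus
$J\sigma/2\le6J\sigma'+1/k$, and $\sigma\le12\sigma'+4\mu(A)\le16\sigma'$. Now
integrate over the level sets of $\phi$.
\end{proof}

Let $q$ be a strictly positive symmetric probability on $\Int_m$ with
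$q(0)\ge1/2$, and let $z\sim q^{\otimes N}$. For a nonempty $A\subset V$, put
\begin{equation}\label{eq:cost}
  w(x)=-\log\prob(x+z\in A)\,,
\end{equation}
and let $\nu_{x,i}$ be the law of $z_i$ given $x+z\in A$.

\begin{lemma}\label{lem:cost}
For all $s>0$, $x\in V$, $a\in\Int_m$ and $i\le N$,
\begin{gather}
  \mu(A\cap\{w>s\})\le e^{-s}\,,\label{eq:self}\\
  \sum_{i=1}^N\KL(\nu_{x,i}\,\|\,q)\le w(x)\,,\label{eq:kl}\\
  e^{w(x)-w(x+ae_i)}=\sum_{y\in\Int_m}\nu_{x,i}(y)\frac{q(y-a)}{q(y)}\,.
  \label{eq:ratio}
\end{gather}
\end{lemma}

\begin{proof}
Convolution by $q^{\otimes N}$ is a positive semidefinite operator $Q$ on
$L_2(\mu)$, because $q(0)\ge1/2$. It fixes the constants, so the set $A'$ in
\eqref{eq:self} satisfies
$\mu(A')^2\le\langle\one_{A'},Q\one_{A'}\rangle\le e^{-s}\mu(A')$. The law of $z$
given $x+z\in A$ has relative entropy $w(x)$ with respect to $q^{\otimes N}$, so
\eqref{eq:kl} is the superadditivity of relative entropy with respect to a
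product measure. Equation \eqref{eq:ratio} is a change of variable.
\end{proof}

The first pair of sets lies in the discrete cube. Noise on the cube was used by
\citet{MNP} to limit the performance of locality-sensitive hashing. To reach the
endpoint $\alpha=p$, we use many noise levels at once. For $j\ge2$, put
\[
  \delta_j=4^{-j}\,,\qquad H_j=\frac{100}{j\delta_j}\,.
\]
Generation $1$ of a branching walk is one uniform point of $\Int_2^N$. Each point
of generation $j-1$ has $\lceil e^{3H_j}\rceil$ children, and each child is
obtained independently by flipping every coordinate with probability $\delta_j$.

\begin{lemma}\label{lem:cube}
For $h\ge2$, generation $h$ dominates a set of $k=\lfloor e^{h/2}\rfloor$
independent uniform points.
\end{lemma}

\begin{proof}
Let $j\ge2$ and $\mu(A)\ge e^{-j}$. Write $\delta=\delta_j$ and $H=H_j$, define
$w$ by \eqref{eq:cost} with $q(1)=\delta$, and let $A^+=\{w\le2H\}$. We claim that
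\begin{equation}\label{eq:expand}
  \mu(A^+)\ge e^{1-j}\,.
\end{equation}
Write $\nu_{x,i}(1)=\delta e^{y}$. For $a=1$, the right side of \eqref{eq:ratio}
is at most $\max(1,e^y)\le1/\delta$. If $y\ge0$, then
$\KL(\nu_{x,i}\|q)\ge\delta(ye^y-e^y+1)\ge\delta y^2/2$. So \eqref{eq:kl} gives
$\sum_i(w(x)-w(x+e_i))_+^2\le2w(x)/\delta$, whence
\[
  \sum_i\Big(\sqrt{w(x)}-\sqrt{w(x+e_i)}\Big)_+^2\le2/\delta\,.
\]
Let $f=\min\{1,(2-2\sqrt{w/H})_+\}$. Since $H\ge\log(1/\delta)$, this function
vanishes at every point outside $A^+$ and at all neighbors of such a point.
Counting each edge at its endpoint with the larger $w$,
\[
  \int\sum_i\big(f(x)-f(x+e_i)\big)^2d\mu(x)\le\frac{16\,\mu(A^+)}{\delta H}\,.
\]
By the logarithmic Sobolev inequality on the cube \citep{Gross}, the entropy
$\int f^2\log(f^2/\int f^2)\,d\mu$ is at most half the left side. By Jensen's
inequality it is at least $\log(1/\mu(A^+))\int f^2d\mu$. As $f=1$ on
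$\{w\le H/4\}$ and $H\ge4(j+1)$, \eqref{eq:self} gives $\int f^2d\mu\ge e^{-j}/2$.
Therefore
\[
  e^{-j}\log\big(1/\mu(A^+)\big)\le0.16\,j\,\mu(A^+)\,.
\]
If \eqref{eq:expand} failed, we would have $j-1\le0.16\,ej<j/2$, which is false.

Now suppose that $\mu(A)\ge e^{-h}$. Put $A_h=A$ and $A_{j-1}=A_j^+$, formed with
$\delta_j$ and $H_j$. By \eqref{eq:expand}, the walk starts in $A_1$ with
probability at least $1/e$. A point of generation $j-1$ that lies in $A_{j-1}$
has no child in $A_j$ with probability at most $\exp(-e^{H_j})\le2^{-j}$. So
generation $h$ meets $A$ with probability at least $1/(2e)\ge1/6$. If instead
$\mu(A)<e^{-h}$, the $k$ uniform points meet $A$ with probability at most $1/k$.
\end{proof}

The second pair lies in a large torus. It compares long jumps in a few
coordinates with short jumps in all of them, as do the metric $X_p$ inequalities
of \citet{NS}. Let $2<p<\infty$, let $|y|$ be the cyclic distance from $y$ to $0$
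in $\Int_m$, and put
\begin{equation}\label{eq:q}
  q(y)\propto(1+|y|)^{-p-2}\,,\qquad\Lambda=(p+2)\log m\,.
\end{equation}
Then $q(0)\ge1/2$ and $\sum_y|y|^pq(y)\le2$. Let $\mathcal L$ generate the walk
on $\Int_m^N$ whose coordinates move independently, by $+1$ and by $-1$ at rate
$1$ each, and to a uniform position at rate $m^{-2}$.

\begin{lemma}\label{lem:torus}
Let $m\ge m_0(p)$, $k\ge2$ and $H=18\Lambda\log k$. Given a uniform point $x$,
let $R$ consist of the positions at time $1$ of $k$ independent walks from $x$,
and let $R'$ consist of $\lceil e^H\rceil$ independent copies of $x+z$, with
$z\sim q^{\otimes N}$. Then $R'$ dominates $R$.
\end{lemma}

\begin{proof}
Fix $A\ne\emptyset$ and define $w$ by \eqref{eq:cost}. By \eqref{eq:ratio},
changing one coordinate changes $w$ by at most $\Lambda$. The ratio
$q(y-1)/q(y)$ has mean $1$ under $q$ and lies in $[2^{-p-2},2^{p+2}]$, so
\eqref{eq:ratio} also gives $|w(x+e_i)-w(x)|\le C\norm{\nu_{x,i}-q}_1$. Put
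$u=\min(w,H)$. Pinsker's inequality and \eqref{eq:kl} yield
\begin{equation}\label{eq:grad}
  \sum_i\big(u(x+e_i)-u(x)\big)^2\le C_1H\,,\qquad C_1=C_1(p)\,,
\end{equation}
because the left side is zero unless $w(x)\le H+\Lambda\le2H$.

We use the perturbation method of \citet{Davies}. Let $\lambda=1/(3\Lambda)$ and
$\mathcal L'=e^{\lambda u}\mathcal Le^{-\lambda u}$. The jump rates $r(x,y)$ are
symmetric, so for real $f$,
\[
  \langle f,\mathcal L'f\rangle=\int\sum_yr(x,y)
  \Big[f(x)f(y)\big(\cosh(\lambda u(x)-\lambda u(y))-1\big)
  -\tfrac12\big(f(x)-f(y)\big)^2\Big]d\mu(x)\,.
\]
Consider the jumps within one line $\{x+ae_i:a\in\Int_m\}$. On this line, let
$\av$ denote the average, $\nabla$ the forward difference, $\osc$ the
oscillation, and $M$ the maximum of $|f|$. We have $\cosh s-1\le s^2$ for
$|s|\le1$, and $|f(f+\nabla f)|\le2f^2+(\nabla f)^2/4$. The unit jumps therefore
contribute at most
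\[
  4\lambda^2\av\big[f^2(\nabla u)^2\big]-\tfrac12\av\big[(\nabla f)^2\big]\,.
\]
The uniform jumps contribute at most $I=m^{-2}\lambda^2M^2(\osc u)^2$. If
$\av[(\nabla f)^2]\ge M^2/(4m^2)$, then $\osc u\le\Lambda$ gives
$I\le\frac49\av[(\nabla f)^2]$. Otherwise, the inequality
$(\osc f)^2\le m^2\av[(\nabla f)^2]$ shows that $|f|\ge M/2$ on the whole line,
and the same inequality for $u$ gives $I\le4\lambda^2\av[f^2(\nabla u)^2]$. In
both cases the line contributes at most $8\lambda^2\av[f^2(\nabla u)^2]$.
Averaging over lines, summing over $i$ and using \eqref{eq:grad},
\[
  \langle f,\mathcal L'f\rangle\le8C_1\lambda^2H\langle f,f\rangle
  \le\tfrac14\lambda H\langle f,f\rangle
\]
once $m\ge m_0(p)$. Hence $e^{\mathcal L'}$ has norm at most $e^{\lambda H/4}$ on
$L_2(\mu)$. For $D=\{w\ge H\}$ and $D'=\{w\le H/4\}$, it follows that
\[
  \langle\one_D,e^{\mathcal L}\one_{D'}\rangle
  =\langle e^{-\lambda u}\one_D,e^{\mathcal L'}e^{\lambda u}\one_{D'}\rangle
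  \le e^{-\lambda H/2}=k^{-3}\,.
\]
By \eqref{eq:self}, $\mu(A\setminus D')\le e^{-H/4}\le k^{-3}$. Therefore
$\prob(R\cap A\ne\emptyset)\le\mu(D^c)+2k^{-2}$. On the other hand, given
$x\notin D$, the set $R'$ meets $A$ with probability at least $1-1/e$.
\end{proof}

We can now give the classification.

\begin{theorem}\label{thm:main}
For $1\le p\le\infty$ and $1\le\alpha<\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $L_p$ space carries a process satisfying \eqref{eq:sym}.
\item[(b)] The spaces $\ell_p^N$ carry such processes, with $K$ independent of
  $N$.
\item[(c)] Either $\alpha<p\le2$ or $\alpha=p=2$.
\end{enumerate}
Under (c), the constant $K$ can be taken to depend only on $\alpha$ and $p$.
\end{theorem}

\begin{proof}
For symmetric $S$, \eqref{eq:sub} gives
$\gamma_\alpha(S\cup\{0\})\le C\gamma_\alpha(S)$. So (c) implies (a) and the last
assertion, by Theorems~\ref{thm:mm} and~\ref{thm:construct}. Clearly (a) implies
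(b).

Assume (b). It is enough to treat $p<\infty$, since $\ell_3^N$ is $2$-isomorphic
to a subspace of some $\ell_\infty^{N'}$. Suppose that $V$ is identified with a
subset of the unit ball of some $\ell_p^{N'}$, and that $R'$ dominates $R$. Apply
Lemma~\ref{lem:dom} to $\phi(t)=\max(|Z_t|,|Z_{-t}|)$, with $-t$ taken in
$\ell_p^{N'}$ and $Z$ independent of the two sets. By \eqref{eq:sym} and
\eqref{eq:sub},
\begin{equation}\label{eq:test}
  \E\gamma_\alpha(R)\le CK\big(1+\E\gamma_\alpha(R')\big)\,.
\end{equation}
Below we first let $N\to\infty$ with the other parameters fixed. The
cardinalities of $R$ and $R'$ stay bounded, so events of vanishing probability
are negligible in \eqref{eq:test}.

Suppose that $p>2$. Embed $\Int_m^N$ in $\ell_p^{2N}$ by sending each coordinate
$a$ to $N^{-1/p}(\cos\frac{2\pi a}m,\sin\frac{2\pi a}m)$, and take the sets of
Lemma~\ref{lem:torus}. For two points of $R$, each coordinate has undergone a
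uniform jump in one of the two walks with probability $1-e^{-2/m^2}$. By the law
of large numbers, with probability tending to one the points of $R$ are at mutual
distances at least $cm^{-2/p}$, while $\Delta(R')\le C/m$. So \eqref{eq:entropy}
and \eqref{eq:test} give
\[
  m^{-2/p}(\log k)^{1/\alpha}\le
  CK\big(1+m^{-1}(\log m\,\log k)^{1/\alpha}\big)\,.
\]
Letting $k\to\infty$ and then $m\to\infty$ yields a contradiction.

Thus $p\le2$. Embed $\Int_2^N=\{0,1\}^N$ in $\ell_p^N$ by $x\mapsto N^{-1/p}x$,
and take the sets of Lemma~\ref{lem:cube}. With probability tending to one, the
points of $R$ are at mutual distances at least $1/3$, and each point of
generation $j$ is within $2\delta_j^{1/p}$ of its parent. Generation $j$ has at
most $e^{CH_j}$ points, and the balls of radius $2\sum_{j<i\le h}\delta_i^{1/p}$
about them cover $R'$. Hence \eqref{eq:entropy} gives
$\gamma_\alpha(R')\le C\sum_{j=2}^h\delta_j^{1/p}H_j^{1/\alpha}$, and
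\eqref{eq:test} becomes
\[
  h^{1/\alpha}\le CK\Big(1+\sum_{j=2}^h4^{-j(1/p-1/\alpha)}j^{-1/\alpha}\Big)\,.
\]
The right side is bounded if $\alpha>p$, and is $O(\sqrt h)$ if $\alpha=p<2$.
Letting $h\to\infty$ excludes both cases, which leaves (c).
\end{proof}

For an infinite-dimensional $B$, let $p_B$ be the supremum of its types and $q_B$
the infimum of its cotypes.

\begin{corollary}
If an infinite-dimensional Banach space $B$ carries a process satisfying
\eqref{eq:sym}, then $q_B=2$, and either $\alpha<p_B$ or $\alpha=p_B=2$. If $B$
is a subspace of $L_1$ and $\alpha<2$, such a process exists if and only if
$\alpha<p_B$.
\end{corollary}

\begin{proof}
By \citet{MP}, $B$ contains $2$-isomorphic copies of $\ell_{p_B}^N$ and
$\ell_{q_B}^N$ for all $N$. By \citet{Rosenthal}, a subspace $B$ of $L_1$ embeds
isomorphically in $L_p$ for $1\le p<p_B$. Apply Theorem~\ref{thm:main}.
\end{proof}

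We do not know a characterization of \eqref{eq:sym} among all Banach spaces. For
\eqref{eq:all}, the next section gives one.

\section{Linearization}

\begin{definition}
An increasing function $f$ on nonempty finite sets is \emph{strongly subadditive}
if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ whenever $S\cap S'\ne\emptyset$.
\end{definition}

The maximum of a fixed function over $S$ has this property, and hence so does the
expectation in \eqref{eq:all}. We shall use nothing else about the process.
\citet[Theorem 17]{BT26} proved the next lemma under the additional hypothesis
$f(S+S')\le f(S)+f(S')$, which is not available here. It is also akin to the
differentiation of cut metrics by \citet{CK}.

\begin{lemma}\label{lem:linear}
Let $f$ be a strongly subadditive function on the finite subsets of a
finite-dimensional normed space $E$, with $f(\lambda S+x)=\lambda f(S)$ for
$\lambda>0$ and $x\in E$. Then there is a finite measure $\nu$ on the unit sphere
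of $E^*$ such that $f(S)=\int\max_{t\in S}\xi(t)\,d\nu(\xi)$.
\end{lemma}

\begin{proof}
The function $f$ vanishes on singletons, and $n(x)=f(\{0,x\})$ is a seminorm. The
increment $f(x\mid S)=f(S\cup\{x\})-f(S)$ is nonnegative and decreases as $S$
grows. In particular, moving one point of a set from $x$ to $y$ changes $f$ by at
most $n(x-y)$. If $x$ lies on the segment $[a,b]$, then
$f(\{a,x,b\})\le n(x-a)+n(b-x)=f(\{a,b\})$, so $f(x\mid S)=0$ whenever
$a,b\in S$. By iteration, $f(S)$ depends only on $\conv S$, and we may regard $f$
as a function of polytopes.

An increasing, positively homogeneous, Minkowski additive function on polytopes
that vanishes on points has the stated representation
(\citealp{Firey}; \citealp[Theorem 5]{BT24}). It remains to prove additivity.

For a polyhedral cone $\Gamma$, let $h(u,\Gamma)$ be the infimum of $f(u\mid P)$
over polytopes with $0\in P\subset\Gamma$. It is Lipschitz in $u$, uniformly in
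$\Gamma$. If $P$ has tangent cone $\Gamma$ at a vertex $v$, then
\begin{equation}\label{eq:tangent}
  \epsilon^{-1}f(v+\epsilon u\mid P)=f\big(u\mid(P-v)/\epsilon\big)
  \downarrow h(u,\Gamma)\quad\text{as }\epsilon\downarrow0\,.
\end{equation}
We may assume that
\begin{equation}\label{eq:cont}
  h(u,U\Gamma)\to h(u,\Gamma)\quad\text{as }U\to I\text{ in }GL(E)\,.
\end{equation}
Indeed, $f$ is a pointwise limit of functions $f_\chi(S)=\int f(US)\chi(U)\,dU$,
where $\chi$ is a continuous, compactly supported density for Haar measure. These
satisfy the hypotheses of the lemma. By \eqref{eq:tangent} and monotone
convergence, $h_\chi(U_0u,U_0\Gamma)=\int h(Uu,U\Gamma)\chi(UU_0^{-1})\,dU$. This
is continuous in $U_0$, and the Lipschitz property gives \eqref{eq:cont} for
$f_\chi$.

Let $P,P'$ be polytopes, with $P$ full-dimensional and $0\in P'$. For $s>0$, the
normal fan of $P_s=P+sP'$ does not depend on $s$. Its vertices thus have the form
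$v_i=x_i+su_i$, with tangent cones $\Gamma_i$ independent of $s$. Pass from $P_s$
to $P_{s+\epsilon}$ by adjoining the points $v_i+\epsilon u_i$ one at a time. By
\eqref{eq:tangent}, the $i$th increment of $f$ is at most
$\epsilon h(u_i,\Gamma_i)+o(\epsilon)$.

For the reverse bound, dilate a compact cross-section of $\Gamma_i$ about a
relative interior point. This gives maps $U$, arbitrarily near $I$, such that
$\Gamma_i\setminus\{0\}$ lies in the interior of $U\Gamma_i$. For small
$\epsilon$, the cone $v_i+U\Gamma_i$ contains $P_s$ and every $v_j+\epsilon u_j$
with $j\ne i$. So the $i$th increment is at least $\epsilon h(u_i,U\Gamma_i)$.

By \eqref{eq:cont}, the Lipschitz function $s\mapsto f(P_s)$ has the constant
right derivative $\sum_ih(u_i,\Gamma_i)$. It is therefore affine, with slope
$\lim_{s\to\infty}f(P/s+P')=f(P')$. Thus $f(P+P')=f(P)+f(P')$. Continuity and
translation invariance remove the restrictions on $P$ and $P'$.
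\end{proof}

The proof of the next theorem combines this lemma with averaging, as in
\citet{AMM}, and a change of density due to \citet{Pisier}.

\begin{theorem}\label{thm:rigid}
Suppose that $\gamma_\alpha\le f\le K\gamma_\alpha$ on the finite subsets of $B$,
for some strongly subadditive $f$. Then $B$ is $CK$-isomorphic to a Hilbert
space, and $N^{|1/\alpha-1/2|}\le CK$ for every positive integer $N\le\dim B$.

In particular, an infinite-dimensional $B$ carries a process satisfying
\eqref{eq:all} if and only if $\alpha=2$ and $B$ is isomorphic to a Hilbert
space. For $\alpha=2$, the best $K$ is within absolute constant factors of the
Banach--Mazur distance from $B$ to a Hilbert space.
\end{theorem}

\begin{proof}
Let $E\subset B$ have dimension $N$. Average $f(S+x)$ over $x$ with an invariant
mean on $E$, obtaining $f_1(S)$. Then average $f_1(\lambda S)/\lambda$ with an
invariant mean on the multiplicative group $(0,\infty)$. Both steps preserve the
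hypotheses, so Lemma~\ref{lem:linear} gives a measure $\nu$ with
\begin{equation}\label{eq:nu}
  \gamma_\alpha(S)\le\int\max_{t\in S}\xi(t)\,d\nu(\xi)\le K\gamma_\alpha(S)
  \quad\text{for finite }S\subset E\,.
\end{equation}
Taking $S=\{\pm x\}$ shows that $\norm x\le\int|\xi(x)|\,d\nu$.

Let $M$ be the supremum of $\int\max_i|\xi(x_i)|\,d\nu$ over finite families with
$\sum_i\norm{x_i}^3\le1$. After reordering, $\norm{x_i}\le i^{-1/3}$. Applying
\eqref{eq:nu} and \eqref{eq:entropy} to each block $2^j\le i<2^{j+1}$, we find
$M\le CK\sum_{j\ge0}(j+1)2^{-j/3}\le CK$. The functions $\max_i|\xi(x_i)|$ are
bounded by $1$ and $1$-Lipschitz in $\xi$. So a maximizing sequence has a uniform
limit point $\varphi$, with $\int\varphi\,d\nu=M$. Adjoining one vector $x$ to
the families in that sequence gives
\[
  \int\max(\varphi,|\xi(x)|)\,d\nu\le M(1+\norm x^3)^{1/3}\,.
\]
For $\norm x=1$ and $s>0$, apply this to $x/s$ to obtain
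\[
  \int(|\xi(x)|-s\varphi)_+\,d\nu\le M\min\{1,1/(3s^2)\}\,.
\]
Integration in $s$ gives $\int\xi(x)^2/\varphi\,d\nu\le3M$, where $0/0=0$. By
this and the Cauchy--Schwarz inequality, the Euclidean norm defined by
$|x|^2=M\int\xi(x)^2/\varphi\,d\nu$ satisfies
\[
  \norm x\le|x|\le2M\norm x\quad\text{on }E\,.
\]
An ultrafilter limit of these norms, as $E$ increases, is a Hilbert norm on $B$
that is $CK$-equivalent to $\norm\cdot$.

Let $\bar\nu$ be the total mass of $\nu$. Exhaust the unit ball of $E$ by finite
sets. Then \eqref{eq:nu}, \eqref{eq:entropy} and the volumetric bounds on
covering numbers give $cN^{1/\alpha}\le\bar\nu\le CKN^{1/\alpha}$. If $(b_i)$ is
an orthonormal basis for $|\cdot|$, then
\[
  \bar\nu\le2M\int\Big(\sum_i\xi(b_i)^2\Big)^{1/2}d\nu
  \le2M\Big(\sum_i|b_i|^2\Big)^{1/2}\le CK\sqrt N\,.
\]
Since $\norm x\le\int|\xi(x)|\,d\nu$, the mass $\bar\nu$ is also at least the
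$2$-summing norm of the identity of $E$, which equals $\sqrt N$ \citep{GG}. These
bounds give $N^{|1/\alpha-1/2|}\le CK$. The converse statements follow from
Theorem~\ref{thm:mm}.
\end{proof}

\section{Matrix Classes}

We return to the squared-norm empirical process. Let $X$ be a standard Gaussian
vector in $\Real^m$ and $1\le p<\infty$. For a finite symmetric set
$\mathcal M\subset\Real^{m\times k}$, let $G_{\mathcal M}$ be the class of
functions $x\mapsto A^Tx\in\ell_p^k$ with $A\in\mathcal M$. The bound of
\citet{VL} for this class is stated in terms of $\gamma_2(G_{\mathcal M},d)$,
where
\[
  d(A,A')=\big\lVert\,\norm{(A-A')^TX}_p\big\rVert_{\psi_2}\,.
\]
For $p=2$, they replace this parameter by the Gaussian width of $\mathcal M$.

By Gaussian concentration, $d(A,A')$ is equivalent to
$(\E\norm{(A-A')^TX}_p^p)^{1/p}$, with constants depending only on $p$. So
$(\Real^{m\times k},d)$ is isomorphic to a subspace of an $L_p$ space, and for
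$m=1$ it is isomorphic to $\ell_p^k$, uniformly in $m$ and $k$.
Theorem~\ref{thm:main} therefore says when a substitute for the Gaussian width
exists.

\begin{corollary}
There are processes $(Z_A)_{A\in\Real^{m\times k}}$ and a constant $K$,
independent of $m$ and $k$, such that
\[
  \gamma_\alpha(G_{\mathcal M},d)\le\E\max_{A\in\mathcal M}|Z_A|
  \le K\gamma_\alpha(G_{\mathcal M},d)
\]
for every finite symmetric $\mathcal M$, if and only if $\alpha<p\le2$ or
$\alpha=p=2$. In particular, $\gamma_2(G_{\mathcal M},d)$ has such a
representation only for $p=2$, whereas $\gamma_1(G_{\mathcal M},d)$ has one
exactly for $1<p\le2$.
\end{corollary}

\end{document}
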